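# Noise-uniform Bayesian experimental design: sliced importance sampling and the optimal work exponent for the expected information gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double-loop Monte Carlo with Laplace-based importance sampling computes the expected information gain with work of order $\mathrm{TOL}^{-(3+\gamma/\eta)}$, where $\gamma$ and $\eta$ are the work and convergence rates of the forward solver. Later methods lower this exponent at a fixed noise level. We determine the optimal exponent uniformly in the noise level and in the number of parameters, for twice differentiable models with a Gaussian prior. If there are $q$ responses and the $q$-th singular value of the Jacobian is below $t$ with prior probability $O(t^a)$, this exponent is
$$\max\Big\{2,\ \frac{\gamma}{\eta},\ 1+\frac{2q}{a},\ \frac{2\gamma}{a\eta}\Big\}.$$
The upper bound comes from a new estimator that needs neither identifiability nor a posterior mode. The lower bound holds for all adaptive randomized algorithms. We also give a two-parameter model on which the new estimator has noise-independent work, while Laplace-based importance sampling needs a number of samples exponential in the number of repeated experiments.

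**Keywords:** Bayesian experimental design, expected information gain, under-determined experiments, conditional Monte Carlo, complexity.

**AMS subject classification:** 62K05, 65C05, 65Y20.

## 1. Introduction

This paper determines the cost of computing the expected information gain (EIG) when neither the number $d$ of parameters nor the number $N_e$ of repeated experiments is bounded in advance. The classical estimator is double-loop Monte Carlo [1]. Beck, Dia, Espath, Long and Tempone [2] draw its inner samples from the Laplace approximation of the posterior. They show that the optimized estimator (DLMCIS) has work of order $\mathrm{TOL}^{-(3+\gamma/\eta)}$. Their change of measure is intended to control the constant as the posterior concentrates.

The exponent has since been improved. Goda, Hironaka and Iwamoto [3] obtain $\mathrm{TOL}^{-2}$ with an exact solver. Discretized models are treated by multilevel methods in [4], and a multi-index method with work $\mathrm{TOL}^{-2}$ is reported in [5, Section 1]. With more smoothness, quasi-Monte Carlo methods are faster still [5, 6, 7]. Chen, Helin, Hyvönen and Suzuki [8] obtain Monte Carlo and quasi-Monte Carlo rates in the number of forward solves by estimating the entropy of the data. All these rates are for a fixed noise level.

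Laplace-based sampling is robust to small noise when the posterior concentrates at one nondegenerate mode [9], and an extension covers several modes [10]. In an under-determined experiment, the posterior concentrates on a curved set instead. The asymptotic formula of [11] addresses this case, but its error cannot be reduced at fixed $N_e$. We know of no earlier work bound for nonlinear under-determined experiments that holds for every tolerance and is uniform in $N_e$ and $d$.

Here we prove such a bound and show that its exponent is optimal. The estimator moves a prior sample onto a level set of the model, inside a small random $q$-dimensional slice. A sequence of shrinking slices handles the neighborhoods of critical points.

Several ingredients are borrowed:

- Integration over a slice is conditional Monte Carlo [12], for which gradient-informed directions were used in [13].
- Projection along a normal space appears in [14].
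- The scales are combined as in multiple importance sampling [15].
- The series for the entropy is that of Zhang [16], randomized as in [17].
- Samples are allocated as in [18, 19].
- The lower bound uses Bakhvalov's bump functions and the hardness of discrete entropy estimation [20, 21].

Section 2 gives the assumptions and the two main theorems. Section 3 constructs the inner weights. Section 4 defines the estimator and derives its optimal setting. Section 5 contains three examples. The longer proofs are in the appendices.

## 2. Bayesian experimental design at all noise levels

### 2.1 Problem setting

For a fixed design, the observations are
$$y_i=g(\theta)+\epsilon_i\in\mathbb R^q,\qquad i=1,\dots,N_e,$$
with independent $\theta\sim\mathcal N(0,I_d)$ and $\epsilon_i\sim\mathcal N(0,I_q)$. Other Gaussian covariances reduce to this case by whitening. Uniform priors on boxes reduce to it by composing $g$ with the normal distribution function $\Phi$.

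Write $\sigma=N_e^{-1/2}$ and $J=\nabla g$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For a matrix $A$ with $q$ rows, let $\operatorname{sv}(A)=\min_{|e|=1}|A^Te|$. We fix $L\ge1$ and $K,a>0$ and assume the following.

**(A1)** $g\in C^2$, $\ \mathbb E|g(\theta)|^2\le L^2$, and $\|J\|\le L$, $\ \|\nabla^2g\|_F\le L$ everywhere.

**(A2)** $\mathbb P\big(\operatorname{sv}([J(\theta),\sigma I_q])\le t\big)\le Kt^a$ for all $t>0$.

**(A3)** For every $\theta$ and $h\in(0,1]$, a deterministic measurable solver returns $g(\theta)$ and $J(\theta)$, each with error at most $h^\eta$, at work $h^{-\gamma}$.

Set $r=\gamma/\eta\ge0$, so that a call of accuracy $\delta\le1$ costs $\delta^{-r}$. Exact evaluation at unit cost is covered by $r=0$. Assumption (A3) is stronger than the convergence in mean of $g_h$ assumed in [2].

We have $\operatorname{sv}([J,\sigma I_q])^2=\operatorname{sv}(J)^2+\sigma^2$. Hence (A2) is no restriction at fixed $N_e$. It holds for all $N_e$ simultaneously if $\mathbb P(\operatorname{sv}(J)\le t)\le Kt^a$. This is a finite-order version of the nondegeneracy condition of Malliavin calculus.

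### 2.2 Expected information gain

Let $X=(\theta,z)\sim\mathcal N(0,I_{d+q})$ and $G(X)=g(\theta)+\sigma z$. The mean of the observations is a sufficient statistic and has the law of $G(X)$. Let $p$ be its density and let $\Psi(t)=-t\log t$. With $H$ denoting differential entropy, the EIG is
$$I=H(G(X))-\tfrac q2\log(2\pi e\sigma^2),\qquad H(G(X))=\int_{\mathbb R^q}\Psi(p(y))\,dy. \tag{1}$$

### 2.3 Work required for a given tolerance

Define
$$W_0(t)=\begin{cases}t^{-2},&r<2,\\ t^{-2}(1+|\log t|)^2,&r=2,\\ t^{-r},&r>2,\end{cases}\qquad e_0=\max\Big\{1+\frac{2q}a,\ \frac{2r}a\Big\}.$$
The function $W_0$ is the usual multilevel work for an ordinary, non-nested expectation.

**Theorem 1.** *Assume (A1)–(A3) and let $\nu>0$. For each $\mathrm{TOL}\in(0,1]$, the estimator $\mathcal I$ of Section 4 satisfies $\mathbb E|\mathcal I-I|^2\le\mathrm{TOL}^2$ with average work*
$$W\le C\big(W_0(\mathrm{TOL})+\mathrm{TOL}^{-e_0-\nu}\big).$$
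*The constant $C$ depends only on $q,a,r,L,K,\nu$, and not on $d$ or $N_e$. In particular, if $a>2q$, then $W\le C\,W_0(\mathrm{TOL})$.*

The work counts solver calls. The remaining arithmetic is $O(d)$ per call. The median of $O(\log(2/\alpha))$ independent runs at tolerance $\mathrm{TOL}/2$ has error at most $\mathrm{TOL}$ with probability at least $1-\alpha$. This is the accuracy requirement of [2], obtained without a normal approximation.

**Theorem 2.** *For all $q,a,r$ there are $L,K$ with the following property. Let $\nu>0$ and let $\mathrm{TOL}$ be sufficiently small. Suppose that an adaptive randomized algorithm accesses $g$ only through the solver. Suppose also that it has error at most $\mathrm{TOL}$ with probability at least $0.9$, for all $d$, $N_e$, models and solvers satisfying (A1)–(A3). Then its worst-case average work is at least*
$$\mathrm{TOL}^{-\max\{2,\,r,\,e_0\}+\nu}.$$
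*If $N_e$ is fixed in advance, the lower bound $\mathrm{TOL}^{-\max\{2,r\}+\nu}$ still holds.*

Theorem 2 is proved in Appendix C.

The construction uses a small parameter $\tau\in(0,1/8)$. In the proof of Theorem 1, constants depend only on $q,a,r,L,K$ and on the small exponents that we choose. The symbol $\lesssim_k$ denotes an inequality up to a factor $C(k+1)^C$.

## 3. Sliced importance sampling for the evidence

### 3.1 Sliced weights

For $k\ge0$, set
$$\lambda_k=2^{-k},\quad s_k=\frac{\lambda_k}{16L(k+2)},\quad \rho_k=\sqrt{1-s_k^2},\quad b_k=\frac{\lambda_ks_k}4,\quad \mathcal Y_k=[-k-1,k+1]^q .$$
Scale $k$ treats singular values of order $\lambda_k$, using slices of width $s_k$ and a kernel of bandwidth $b_k$. The score
$$S(x,u)=\operatorname{sv}(\nabla G(x))-2\|\nabla G(x)-\nabla G(u)\|$$
measures whether the row space of $\nabla G(u)$ is a good slice direction at $x$. It changes by at most $5\delta$ if both Jacobians change by at most $\delta$.

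Let $\kappa(z)=c_\kappa(1-|z|)_+^{1/\tau}$, normalized to be a probability density on $\mathbb R^q$. Let $\psi=0$ on $(-\infty,1]$, $\psi=1$ on $[2,\infty)$, and
$$\psi(t)=\frac{(t-1)^{1/\tau}}{(t-1)^{1/\tau}+(2-t)^{1/\tau}},\qquad 1<t<2 .$$
The functions $\kappa^\tau$, $\psi^\tau$ and $(1-\psi)^\tau$ are bounded and Lipschitz.

Fix $k$ and $y\in\mathbb R^q$, and drop the index $k$ from $\lambda,s,\rho,b$. Draw independent standard normal vectors $x_0,\xi_0,\dots,\xi_k\in\mathbb R^{d+q}$. Put
$$U_i(x)=\rho_ix+s_i\xi_i,\qquad U=U_k(x_0).$$
Compute $\nabla G(U)$ with accuracy $\lambda/16$. From the result, choose measurably a $(d+q)\times q$ matrix $V$ with orthonormal columns whose range contains the computed rows.

On the slice $x_0+\operatorname{range}V$, define
$$v(x)=V^T(x-\rho U)/s,\qquad e(x)=V^T(x-x_0)/s,\qquad v_0=v(x_0).$$
With $\psi_i(x,u)=\mathbf 1_{\mathcal Y_i}(y)\,\psi(S(x,u)/\lambda_i)$, set
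$$\chi_k(x)=\psi_k(x,U)\prod_{i<k}\big(1-\psi_i(x,U_i(x))\big),$$
$$\Omega(x)=\kappa\Big(\frac{\nabla G(x)(x-x_0)}b\Big)\,\frac{\exp(|e(x)|^2/2)}{\cosh(v(x)\cdot e(x))}\,\chi_k(x). \tag{2}$$
The factor $\chi_k$ passes to scale $k$ the mass that coarser scales have not treated. The middle factor is a Barker-type symmetrization of the ratio of prior densities, and it keeps the weight bounded. The *sliced weight* is
$$w_k(y)=b^{-q}\sum_{x\in x_0+\operatorname{range}V:\ G(x)=y}\Omega(x). \tag{3}$$

**Proposition 1.** *At most one term of (3) is nonzero, and $0\le w_k\le2c_\kappa b_k^{-q}$. The functions $p_k(y)=\mathbb E\,w_k(y)$ vanish outside $\mathcal Y_k$, and $\sum_{k\ge0}p_k=p$ almost everywhere.*

Thus the kernel causes no smoothing bias, and the bound on the weight does not involve $\sigma$. The proof is in Appendix A.

### 3.2 Evaluation with a discretized model

For $j\ge0$, we compute an approximation $w_{k,j}$ of $w_k$ from the same random inputs.

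1. *Screening.* Take $\delta=1,\frac12,\frac14,\dots$, ending with the first $\delta\le b$. Using calls of accuracy $\delta$, test the condition
$$|G(x_0)-y|\le2b+\delta\quad\text{and}\quad\big[\,k=0,\ \text{or }y\notin\mathcal Y_{k-1},\ \text{or }S(x_0,U_{k-1}(x_0))\le5\lambda+5\delta\,\big]. \tag{4}$$
Return $0$ at the first failure.

2. *Linearization.* Compute $V$. Compute $\nabla G(x_0)$ with accuracy $\lambda/16$ and multiply it by $V$ to obtain a $q\times q$ matrix $A$. Return $0$ if $\operatorname{sv}(A)<\lambda/2$.

3. *Projection.* Let $x(\zeta)=x_0+bVA^{-1}\zeta$, and let $\Pi$ be the projection onto $\{|\zeta|\le2\}$. Starting from $\zeta_0=0$, iterate
$$\zeta_{i+1}=\Pi\big(\zeta_i+(y-G(x(\zeta_i)))/b\big),\qquad 0\le i<j,$$
with $G$ computed to accuracy $b2^{-i}$. Return $b^{-q}\Omega(x(\zeta_j))$, with all Jacobians in (2) computed to accuracy $\lambda2^{-j}$.

Put $c_j=\sum_{i=0}^j2^{ir}$ and $\beta=(2r-2q-a)_+$.

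**Proposition 2.** *We have $0\le w_{k,j}\le2c_\kappa b^{-q}$, and $w_k=w_{k,j}=0$ if the screening fails. Moreover, $v_0\sim\mathcal N(0,I_q)$ and*
$$\big|(b^qw_{k,j})^\tau-(b^qw_k)^\tau\big|\le C(k+1+|v_0|)\,2^{-j}. \tag{5}$$
*If $y$ is independent of the other inputs and has a density bounded by one, then the screening is passed with probability at most $C\lambda^{2q+a}$, and the average work of $w_{k,j}$ is $\lesssim_k c_j\lambda^{-\beta}$.*

This is also proved in Appendix A.

## 4. Multi-index Monte Carlo with sliced importance sampling

### 4.1 The estimator

We avoid taking the logarithm of an estimated density. For $t\in[0,1]^m$, let
$$Q(t)=\sum_{l=1}^mt_l\prod_{l'\ne l}(1-t_{l'})\in[0,1].$$
This is the probability of exactly one success in independent trials with success probabilities $t_l$. If the $t_l$ are independent with mean $\bar t$, then $\mathbb EQ=m\bar t(1-\bar t)^{m-1}$. Consequently,
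$$\sum_{m\ge2}\frac{\mathbb E\,Q(t_1,\dots,t_m)}{m(m-1)}=\Psi(\bar t). \tag{6}$$

Let $B_k=2c_\kappa\sum_{i\le k}b_i^{-q}$. Draw $y$ uniformly from $\mathcal Y_k$. Independently draw $M\ge2$ with $\mathbb P(M=m)=\pi_m\propto m^{-2-\tau}$, so that $\mathbb EM<\infty$. Using independent inputs, form weights $w_i^{(l)}(y)$ for $i\le k$ and $l\le M$. Set
$$t_l=B_k^{-1}\sum_{i\le k}w_i^{(l)},\qquad t'_l=B_k^{-1}\sum_{i<k}w_i^{(l)},$$
$$D_k=|\mathcal Y_k|\,B_k\left[\frac{Q(t)-Q(t')}{M(M-1)\pi_M}-(t_1-t_1')\log B_k\right]. \tag{7}$$
Let $D_{k,j}$ be the same expression with every $w_i$ replaced by $w_{i,j}$, and let $D_{k,-1}=0$.

**Proposition 3.** *Let $0<\iota<a$ and choose $\tau$ with $5\tau(2q+a)<\iota$. Then $\sum_k\mathbb ED_k=H(G(X))$. For $k\ge0$ and $j\ge-1$,*
$$\mathbb E|D_{k,j}-D_k|\le C\,2^{-j}2^{-k(a-\iota)},\qquad \mathbb E|D_{k,j}-D_k|^2\le C\,4^{-j}2^{k(2q-a+\iota)}. \tag{8}$$
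*For $j\ge0$, the average work of $D_{k,j}$ is at most $Cc_j2^{k(\beta+\iota)}$.*

The proof is in Appendix B. For a finite index set $\Lambda$, the estimator is
$$\mathcal I=-\frac q2\log(2\pi e\sigma^2)+\sum_{(k,j)\in\Lambda}\frac1{N_{k,j}}\sum_{n=1}^{N_{k,j}}\big(D_{k,j}-D_{k,j-1}\big)^{(n)} .$$
The two terms of each difference share their random inputs, and distinct differences are independent.

### 4.2 Optimal setting for the estimator

*Proof of Theorem 1.* Put $a'=a-2\iota$ and $e'=1+(2q+\beta)/a'$. Since $1+(2q+\beta)/a=e_0$, we can choose $\iota<\min\{a/2,1\}$ so that $e'\le e_0+\nu$ and $e'\neq\max\{2,r\}$. Take
$$\Lambda=\{(k,j)\in\mathbb N_0^2:\ j+a'k\le\ell\}.$$

*Bias.* The last level used at scale $k$ is $j_k=\max\{-1,\lfloor\ell-a'k\rfloor\}$. By (1) and Proposition 3,
$$|I-\mathbb E\mathcal I|\le C\sum_{k\ge0}2^{-j_k}2^{-k(a-\iota)}\le C2^{-\ell}\sum_{k\ge0}2^{-\iota k}.$$
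This is at most $\mathrm{TOL}/2$ for $\ell=\log_2(C'/\mathrm{TOL})$ with a suitable $C'\ge1$.

*Variance.* The second moment and the average work of $D_{k,j}-D_{k,j-1}$ are bounded by
$$\mathcal V_{k,j}=C4^{-j}2^{k(2q-a+\iota)},\qquad \mathcal W_{k,j}=Cc_j2^{k(\beta+\iota)}.$$
With $Z=\sum_\Lambda(\mathcal V_{k,j}\mathcal W_{k,j})^{1/2}$, choose
$$N_{k,j}=\big\lceil2\,\mathrm{TOL}^{-2}Z\,(\mathcal V_{k,j}/\mathcal W_{k,j})^{1/2}\big\rceil .$$
Then $\mathbb V[\mathcal I]\le\mathrm{TOL}^2/2$ and $W\le2\,\mathrm{TOL}^{-2}Z^2+\sum_\Lambda\mathcal W_{k,j}$.

*Work.* For $x\ge0$, summing geometric series gives
$$4^x\Big(\sum_{j\le x}2^{-j}\sqrt{c_j}\Big)^2+\sum_{j\le x}c_j\le CW_0(2^{-x}).$$
Apply this with $x=\ell-a'k$. Since $a'e'=2q+\beta+a'\ge\beta+\iota$, we obtain
$$W\le C\Big(\sum_{0\le k\le\ell/a'}\big[2^{a'ke'}\,W_0(2^{a'k-\ell})\big]^{1/2}\Big)^2 .$$
If $e'<\max\{2,r\}$, the terms decay geometrically from $k=0$, and $W\le CW_0(2^{-\ell})$. If $e'>\max\{2,r\}$, they decay geometrically from the other end, and $W\le C2^{\ell e'}$. This proves the work bound.

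Finally, $a>2q$ implies $e_0<\max\{2,r\}$, and a small $\nu$ gives the last assertion. ∎

## 5. Examples

### 5.1 Example 1: An arbitrary model at a fixed noise level

Every model satisfies (A2) with $a=2q+1$ and $K=N_e^{a/2}$. Under (A1) and (A3) alone, Theorem 1 therefore gives work $O(W_0(\mathrm{TOL}))$ for all $d$ and $q$. The exponent $3+\gamma/\eta$ of [2] becomes $\max\{2,\gamma/\eta\}$, which is optimal by Theorem 2. In this example the constant depends on $N_e$.

### 5.2 Example 2: Generic under-determined models

Let $g$ satisfy (A1) and let $d\ge3q$. We claim that for almost every $B\in\mathbb R^{q\times d}$, the model $g(\theta)+B\theta$ requires work $O(W_0(\mathrm{TOL}))$ uniformly in $N_e$.

Choose $a$ with $2q<a<d-q+1$. For $B$ of full rank,
$$\operatorname{sv}(B)^{-2}\le\operatorname{tr}(BB^T)^{-1}=\sum_i\operatorname{dist}_i^{-2},$$
where $\operatorname{dist}_i$ is the distance from row $i$ to the span of the other rows. That span has codimension $d-q+1$, so $\operatorname{sv}(B)^{-a}$ is locally integrable in $B$.

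Since $J$ is bounded, Tonelli's theorem gives $\mathbb E\operatorname{sv}(J(\theta)+B)^{-a}<\infty$ for almost every $B$. Markov's inequality then yields (A2) for all $N_e$, with $K$ depending on $g$ and $B$.

### 5.3 Example 3: A curved posterior

Let $d=2$, $q=1$ and $g(\theta)=\theta_1+\sin\theta_2$, evaluated exactly. Since $|J|\ge1$, Theorem 1 gives work $C\,\mathrm{TOL}^{-2}$ for all $N_e$.

Now consider DLMCIS with $N$ outer and $M$ inner samples. Its inner proposal is $\mathcal N\big(\hat\theta,(N_eJ(\hat\theta)^TJ(\hat\theta)+I_2)^{-1}\big)$. We allow $\hat\theta$ to be any function of the data, including the exact posterior mode.

**Proposition 4.** *There is $c>0$ such that, for all sufficiently large $N_e$ and all $N,M$ with $NM\le e^{cN_e}$, the DLMCIS estimate is at least $I+1$ with probability at least $1/2$.*

The proof is in Appendix D.

## Conclusion

Under (A1)–(A3), the optimal work exponent for the EIG, uniformly in the noise level and the parameter dimension, is $\max\{2,\gamma/\eta,1+2q/a,2\gamma/(a\eta)\}$. For $a>2q$, the EIG has the same order of cost as an ordinary multilevel expectation.

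The results concern complexity: the constants are large, they grow at least exponentially in $q$, and we have not tested the estimator numerically. When $q>d$, the constant $K$ necessarily grows with $N_e$, so only the fixed-noise statement of Example 1 applies.

## References

[1] K. J. Ryan, Estimating expected information gains for experimental designs with application to the random fatigue-limit model, J. Comput. Graph. Statist. 12 (2003) 585–603.

[2] J. Beck, B. M. Dia, L. F. R. Espath, Q. Long, R. Tempone, Fast Bayesian experimental design: Laplace-based importance sampling for the expected information gain, arXiv:1710.03500.

[3] T. Goda, T. Hironaka, T. Iwamoto, Multilevel Monte Carlo estimation of expected information gains, arXiv:1811.07546.

[4] J. Beck, B. M. Dia, L. F. R. Espath, R. Tempone, Multilevel double loop Monte Carlo and stochastic collocation methods with importance sampling for Bayesian optimal experimental design, arXiv:1811.11469.

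[5] A. Bartuska, Y. Liu, R. Tempone, Median randomized quasi-Monte Carlo for nested integration, arXiv:2610.12643.

[6] A. Bartuska, A. G. Carlon, L. Espath, S. Krumscheid, R. Tempone, Multilevel randomized quasi-Monte Carlo estimator for nested integration, arXiv:2412.07723.

[7] V. Kaarnioja, C. Schillings, Quasi-Monte Carlo for Bayesian design of experiment problems governed by parametric PDEs, arXiv:2405.03529.

[8] C. Chen, T. Helin, N. Hyvönen, Y. Suzuki, Approximation of differential entropy in Bayesian optimal experimental design, arXiv:2510.00734.

[9] C. Schillings, B. Sprungk, P. Wacker, On the convergence of the Laplace approximation and noise-level-robustness of Laplace-based Monte Carlo methods for Bayesian inverse problems, Numer. Math. 145 (2020) 915–971.

[10] M. Egéa, H. Gu, D. Rudolf, B. Sprungk, Multi-modal Laplace-based sampling, arXiv:2611.03773.

[11] Q. Long, M. Scavino, R. Tempone, S. Wang, A Laplace method for under-determined Bayesian optimal experimental designs, Comput. Methods Appl. Mech. Engrg. 285 (2015) 849–876.

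[12] P. L'Ecuyer, F. Puchhammer, A. Ben Abdellah, Monte Carlo and quasi-Monte Carlo density estimation via conditioning, arXiv:1906.04607.

[13] S. Liu, Conditional quasi-Monte Carlo with constrained active subspaces, arXiv:2212.13232.

[14] E. Zappa, M. Holmes-Cerfon, J. Goodman, Monte Carlo on manifolds: sampling densities and integrating functions, Comm. Pure Appl. Math. 71 (2018) 2609–2647.

[15] E. Veach, L. J. Guibas, Optimally combining sampling techniques for Monte Carlo rendering, SIGGRAPH (1995) 419–428.

[16] Z. Zhang, Entropy estimation in Turing's perspective, Neural Comput. 24 (2012) 1368–1389.

[17] C.-H. Rhee, P. W. Glynn, Unbiased estimation with square root convergence for SDE models, Oper. Res. 63 (2015) 1026–1043.

[18] M. B. Giles, Multilevel Monte Carlo path simulation, Oper. Res. 56 (2008) 607–617.

[19] A.-L. Haji-Ali, F. Nobile, R. Tempone, Multi-index Monte Carlo: when sparsity meets sampling, Numer. Math. 132 (2016) 767–806.

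[20] G. Valiant, P. Valiant, Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs, STOC (2011) 685–694.

[21] Y. Wu, P. Yang, Minimax rates of entropy estimation on large alphabets via best polynomial approximation, IEEE Trans. Inform. Theory 62 (2016) 3702–3720.

## Appendix A. Mean, accuracy and work of the sliced weights

### A.1 Two dimension-free estimates

For $t\ge0$, we claim that
$$\mathbb P(|G(x_0)|\ge t)\le Ce^{-t^2/C},\qquad \mathbb P\big(S(x_0,U_k(x_0))\le t\big)\le C(t+\lambda_k)^a. \tag{9}$$
The first bound is Gaussian concentration, since $|G|$ is $(L+1)$-Lipschitz and has mean at most $L+\sqrt q$.

For the second, we use the Maurey–Pisier rotation $X_\omega=x_0\cos\omega+\xi_k\sin\omega$, for $0\le\omega\le\arcsin s\le2s$. The vectors $X_\omega$ and $\dot X_\omega$ are independent and standard normal. For $m\ge2$, the $L^m$ norm of a centered Gaussian vector is at most $\sqrt m$ times its $L^2$ norm. Conditioning on $X_\omega$, we find that $\|\nabla^2G(X_\omega)\dot X_\omega\|_F$ has $L^m$ norm at most $\sqrt m\,L$.

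Take $m=(k+2)^2$ and integrate in $\omega$. Then $\|\nabla G(x_0)-\nabla G(U)\|$ has $L^m$ norm at most $2s\sqrt m\,L=\lambda/8$. It therefore exceeds $\lambda/2$ with probability at most $4^{-m}\le C\lambda^a$. Outside this event, $S\le t$ implies $\operatorname{sv}(\nabla G(x_0))\le t+\lambda$, and (A2) gives (9).

### A.2 Localization of the root

Let $\tilde J$ be the computed value of $\nabla G(U)$. Since $\operatorname{sv}(\tilde JV)=\operatorname{sv}(\tilde J)$,
$$\operatorname{sv}(\nabla G(x)V)\ge\operatorname{sv}(\nabla G(x))-2\|\nabla G(x)-\tilde J\|\ge S(x,U)-\lambda/8. \tag{10}$$
For $|x-x_0|\le s$, we also have
$$\|\nabla G(x)V-A\|\le Ls+\lambda/16\le\lambda/8. \tag{11}$$
Consequently, if $\operatorname{sv}(A)\ge\lambda/2$, then
$$\|\nabla G(x)VA^{-1}-I_q\|\le\tfrac14\ \text{ for }|x-x_0|\le s,\qquad |x(\zeta)-x(\zeta')|\le\tfrac s2|\zeta-\zeta'|. \tag{12}$$

Call a point $x$ of the slice *contributing* if $G(x)=y$ and $\Omega(x)>0$. Such a point has $S(x,U)>\lambda$, so $\operatorname{sv}(\nabla G(x)V)\ge7\lambda/8$ by (10). The support of $\kappa$ then gives $|x-x_0|\le8b/(7\lambda)\le s$, and (11) gives $\operatorname{sv}(A)\ge3\lambda/4$.

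Write $x=x(\zeta)$. The argument of $\kappa$ is $\nabla G(x)VA^{-1}\zeta$, so (12) implies $|\zeta|<4/3$. Integrating along the segment from $x_0$ to $x$ gives $|G(x_0)-y|\le\frac54\cdot\frac43\,b\le2b$.

If $k\ge1$ and $y\in\mathcal Y_{k-1}$, then $\chi_k(x)>0$ forces $S(x,U_{k-1}(x))<4\lambda$. Hence $S(x_0,U_{k-1}(x_0))\le4\lambda+5Ls\le5\lambda$.

Let $\mathcal A(\delta)$ be the event that (4) holds with exact values. We have shown that a contributing point can exist only on the event $\mathcal A(0)\cap\{\operatorname{sv}(A)\ge\lambda/2\}$.

Now assume $\operatorname{sv}(A)\ge\lambda/2$. By (12), the exact iteration of Step 3 is a contraction of $\{|\zeta|\le2\}$ with factor $1/4$. Let $\zeta^*$ be its fixed point. Every contributing point gives a fixed point, so it equals $x(\zeta^*)$.

- If $|\zeta^*|<2$, the projection is inactive and $G(x(\zeta^*))=y$.
- If $|\zeta^*|=2$, the argument of $\kappa$ has norm at least $3/2$, so $\Omega(x(\zeta^*))=0$.

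In both cases,
$$w_k=b^{-q}\,\Omega(x(\zeta^*)). \tag{13}$$
For $|\zeta|\le2$ we have $|e(x(\zeta))|\le1$, so $\Omega(x(\zeta))\le2c_\kappa$, with either exact or computed Jacobians. This proves the bounds on $w_k$ and $w_{k,j}$.

### A.3 Proof of Proposition 1

Uniqueness and boundedness were shown above, and the support statement follows from the definition of $\psi_k$. It remains to identify the mean.

The vector $\xi=(x_0-\rho U)/s=sx_0-\rho\xi_k$ is standard normal and independent of $U$. Condition on $U$, on $(I-VV^T)\xi$ and on $\xi_0,\dots,\xi_{k-1}$. This fixes the slice
$$x[v]=\rho U+s(I-VV^T)\xi+sVv,\qquad v\in\mathbb R^q,$$
and the function $\chi_k$ on it. Only $v_0=V^T\xi\sim\mathcal N(0,I_q)$ remains random, and $x_0=x[v_0]$.

Let $v$ satisfy $G(x[v])=y$ and $\chi_k(x[v])>0$. By (10), the matrix $T_v=s\nabla G(x[v])V$ is invertible, so there are at most countably many such $v$. The standard normal density $\phi$ on $\mathbb R^q$ satisfies
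$$\phi(v-e)\,\frac{\exp(|e|^2/2)}{\cosh(v\cdot e)}=\phi(v)\big(1+\tanh(v\cdot e)\big).$$
The function $e\mapsto b^{-q}\kappa(T_ve/b)$ is even and has integral $|\det T_v|^{-1}$. Integrating over $v_0=v-e$, the conditional mean of $w_k(y)$ is therefore
$$\sum_{v}\frac{\phi(v)\,\chi_k(x[v])}{|\det T_v|}.$$
Since $T_v$ is the derivative of $v\mapsto G(x[v])$, the area formula gives, for every Borel set $E$,
$$\int_Ep_k(y)\,dy=\mathbb E\big[\chi_k(x_0)\mathbf 1_E(G(x_0))\big].$$
On the right, $\chi_k$ is evaluated with $y=G(x_0)$.

With this convention, $\sum_{i\le k}\chi_i(x_0)=1-\prod_{i\le k}\big(1-\psi_i(x_0,U_i(x_0))\big)$. The product has mean at most
$$\mathbb P(G(x_0)\notin\mathcal Y_k)+\mathbb P\big(S(x_0,U_k(x_0))\le2\lambda_k\big),$$
which tends to zero by (9). Hence $\sum_kp_k=p$ almost everywhere. ∎

### A.4 Proof of Proposition 2

On $\mathcal A(0)$, every screening test is passed. By A.2, an exit in Step 1 or Step 2 therefore implies $w_k=0$, and (5) is then trivial.

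*Accuracy.* Otherwise, $|\zeta_{i+1}-\zeta^*|\le\frac14|\zeta_i-\zeta^*|+2^{-i}$. By induction and (12),
$$|\zeta_j-\zeta^*|\le4\cdot2^{-j},\qquad |x(\zeta_j)-x(\zeta^*)|\le2s\,2^{-j}.$$
Each Jacobian used in $w_{k,j}$ thus differs from its counterpart in (13) by at most $\lambda2^{-j}+2Ls2^{-j}\le2\lambda2^{-j}$. The arguments of the factors in (2) change as follows.

- Each $S/\lambda_i$ with $i\le k$ changes by at most $10\cdot2^{-j}$.
- The argument $\nabla G(x)VA^{-1}\zeta$ of $\kappa$ changes by at most $2\lambda2^{-j}\cdot\frac4\lambda+\frac54\cdot4\cdot2^{-j}=13\cdot2^{-j}$.
- The vector $e$ changes by at most $2\cdot2^{-j}$. On $|e|\le1$, the factor $\exp(|e|^2/2)/\cosh((v_0+e)\cdot e)$ is bounded, and its logarithm is $(3+|v_0|)$-Lipschitz.

Now $\Omega^\tau$ is a product of two bounded factors and $k+1$ factors in $[0,1]$, each Lipschitz in the arguments above. This gives (5).

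*Screening probability.* Passing the test at accuracy $\delta$ implies $\mathcal A(2\delta)$. Let $k\ge1$ and $\delta\le2$. On $\mathcal A(\delta)$, either $|G(x_0)|\ge k-3$ or $S(x_0,U_{k-1}(x_0))\le5\lambda+5\delta$. This alternative does not involve $y$. In addition, $y$ must lie within $2b+\delta$ of $G(x_0)$. By (9),
$$\mathbb P(\mathcal A(\delta))\le C(b+\delta)^q(\lambda+\delta)^a, \tag{14}$$
and this also holds for $k=0$. Taking $\delta=2b\le\lambda^2$ bounds the probability of passing by $C\lambda^{2q+a}$.

*Work.* There are $O(k+1)$ tests. The test at accuracy $\delta<1$ costs at most $2\delta^{-r}$ and is performed only on $\mathcal A(4\delta)$. Steps 2 and 3 cost at most $C(k+1)b^{-r}c_j$ and are performed only on $\mathcal A(2b)$. By (14), the average work is
$$\lesssim_k c_j\max_{b/2\le\delta\le1}\delta^{q-r}(\lambda+\delta)^a\ \lesssim_k\ c_j\max\{1,\ \lambda^{q+a-r},\ \lambda^{2q+a-2r}\}.$$
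The middle entry is at most the square root of the last one, so the maximum equals $\lambda^{-\beta}$. ∎

## Appendix B. Bias and variance of the level terms

*Proof of Proposition 3.* We first show that, for $t,\tilde t\in[0,1]^m$,
$$|Q(t)-Q(\tilde t)|\le\frac4\tau\,m^\tau\max_l|t_l^\tau-\tilde t_l^{\,\tau}|. \tag{15}$$
Let $\mathsf N$ be the number of successes in the trials defining $Q$, and let $u=\sum_lt_l$. The derivative $\partial_lQ$ is the probability of no success in the other trials minus the probability of exactly one. Hence
$$|\partial_lQ|\le\mathbb P(\mathsf N\le2)\le4\,\mathbb E2^{-\mathsf N}\le4e^{-u/2}.$$
In the variables $t_l^\tau$, the gradient of $Q$ therefore has $\ell^1$ norm at most
$$\frac4\tau e^{-u/2}\sum_lt_l^{1-\tau}\le\frac4\tau m^\tau u^{1-\tau}e^{-u/2}\le\frac4\tau m^\tau .$$
This proves (15).

*Moments.* Let $\mathcal E$ be the event that at least one of the $M$ weights of scale $k$ passes the screening. Outside $\mathcal E$ we have $t=t'$ for both exact and computed weights, so $D_k=D_{k,j}=0$. By Proposition 2,
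$$\mathbb P(\mathcal E\mid M=m)\le\min\{1,\,Cm\lambda_k^{2q+a}\}.$$

Let $\Gamma$ be one plus the largest $|v_0|$ among the $M(k+1)$ weights. The number $t_l^\tau$ is the $\ell^{1/\tau}$ norm of the vector $\big((w_i^{(l)}/B_k)^\tau\big)_{i\le k}$. By (5), replacing exact weights by computed ones changes $t_l^\tau$ and $(t_l')^\tau$ by $\lesssim_k\Gamma2^{-j}$.

We also have $|\mathcal Y_k|B_k(1+|\log B_k|)\lesssim_k\lambda_k^{-2q}$ and $(m(m-1)\pi_m)^{-1}\le Cm^\tau$. Thus (7) and (15) give
$$|D_{k,j}-D_k|\lesssim_k2^{-j}\lambda_k^{-2q}M^{2\tau}\,\Gamma\,\mathbf 1_{\mathcal E}.$$
For $j=-1$, the same bound follows from $0\le Q\le1$.

Let $n\in\{1,2\}$. Gaussian moments give $\mathbb E[\Gamma^{n/\tau}\mid M=m]\le Cm(k+1)$. By Hölder's inequality,
$$\mathbb E[\Gamma^n\mathbf 1_{\mathcal E}\mid M=m]\lesssim_k m^\tau\,\mathbb P(\mathcal E\mid M=m)^{1-\tau}\le Cm^\tau(m\lambda_k^{2q+a})^{1-5\tau}.$$
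Multiplying by $\pi_mm^{4\tau}$ and summing over $m$ yields
$$\mathbb E|D_{k,j}-D_k|^n\lesssim_k2^{-jn}\,\lambda_k^{-2qn+(2q+a)(1-5\tau)}\sum_{m\ge2}m^{-1-\tau}.$$
Since $5\tau(2q+a)<\iota$, the polynomial factors in $k$ can be absorbed, and (8) follows.

*Mean.* Let $P_k=\sum_{i\le k}p_i$ and $P_{-1}=0$. By (6) and the identity $\Psi(P)=B\Psi(P/B)-P\log B$,
$$\mathbb E[D_k\mid y]=|\mathcal Y_k|\big(\Psi(P_k(y))-\Psi(P_{k-1}(y))\big).$$
Both $P_k$ and $P_{k-1}$ vanish outside $\mathcal Y_k$. Hence (8) with $j=-1$ shows that $\sum_k(\Psi(P_k)-\Psi(P_{k-1}))$ converges absolutely in $L^1(\mathbb R^q)$. By Proposition 1, its limit is $\Psi(p)$. Therefore $\sum_k\mathbb ED_k=H(G(X))$.

*Work.* The variable $M$ is independent of $y$ and of the inputs of the weights, and $\mathbb EM<\infty$. Summing the work bound of Proposition 2 over $i\le k$ completes the proof. ∎

## Appendix C. Lower bounds for arbitrary algorithms

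We prove Theorem 2. Write $\varepsilon=\mathrm{TOL}$, and let $W$ be the worst-case average work. Every call costs at least one, so with probability at least $0.95$ the algorithm makes at most $20W$ calls.

Fix a small $\iota>0$ and put $\varrho=1/\lceil\varepsilon^{-\iota}\rceil$. For $\theta'\in\mathbb R^D$, the coordinates $\Phi(\theta'_i)$ are independent and uniform. In these coordinates, divide $[1/4,3/4]^D$ into $T=\varrho^{-D}$ congruent cubes, called *cells*. Choose $D$, independently of $\varepsilon$, so that $T\ge\varepsilon^{-3-4q/a}$. Cutoff functions in different cells are translates of each other in these coordinates.

Constants in this appendix may depend on $D$, except for $L$ and $K$. All limits are as $\varepsilon\to0$.

### C.1 Two nearby models

Suppose two admissible models have the same $d$ and $N_e$, and their EIGs differ by more than $2\varepsilon$. Suppose their values and Jacobians differ everywhere by at most $\Delta\le1$. Let both solvers return the first model at accuracies $\delta\ge\Delta$, and exact values otherwise.

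If no call with $\delta<\Delta$ is made, the two runs give the same output, which is wrong for at least one model. This event has probability at most $0.2$. Hence
$$W\ge0.8\,\Delta^{-r}. \tag{16}$$

### C.2 The exponents $r$ and $2$

Let $N_e$ be arbitrary. Take $\theta=(\theta',\theta'')\in\mathbb R^D\times\mathbb R^q$ and
$$g(\theta)=\theta''+f(\theta')\,u(\theta''),$$
where $u$ is a fixed smooth, compactly supported vector field with $\mathbb E[\theta''\cdot u(\theta'')]=1$. If $f$ is small in $C^2$, then $\operatorname{sv}(J)\ge1/2$, and (A1)–(A2) hold with constants depending only on $q$ and $a$.

Let $p_f$ be the density of $G(X)$, and let $\phi$ be the density of $\mathcal N(0,(1+\sigma^2)I_q)$. A change of variables in $\theta''$, followed by convolution with the noise, gives $|p_f/\phi-1|\le C\|f\|_\infty$. For $p^t=(1-t)\phi+tp_f$, it follows that
$$\frac d{dt}H(p^t)=-\int(p_f-\phi)\log p^t=\frac{\mathbb Ef}{1+\sigma^2}+O(\|f\|_\infty^2). \tag{17}$$
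The choices $f\equiv0$ and $f\equiv5\varepsilon$ thus give EIGs more than $2\varepsilon$ apart. By (16), $W\ge c\,\varepsilon^{-r}$.

Next use the exact solver. Let $f$ consist of a nonnegative smooth bump of height $\varrho^3$ in each *marked* cell, so that $\|f\|_{C^2}=O(\varrho)$. If a fraction $t$ of the cells is marked, the data density is the mixture $p^t$ associated with marking all cells. By (17), the EIG increases in $t$ at rate at least $c\varrho^3$.

Mark the cells independently, either with probability $1/2$ or with probability $1/2+\Delta$, where $\Delta=C\varepsilon\varrho^{-3}$ and $C$ is large. Since $T\Delta^2\to\infty$, the marked fraction is within $\Delta/4$ of its mean with probability tending to one. The algorithm, stopped after $20W$ calls, then distinguishes the two cases with probability at least $0.8$.

Each call reveals at most one mark, so the two transcripts have relative entropy $O(W\Delta^2)$. Pinsker's inequality gives $W\ge c\Delta^{-2}\ge c\,\varepsilon^{-2+6\iota}$. This proves the assertion for fixed $N_e$.

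### C.3 Models that encode a discrete distribution

Let $m=\lceil a\rceil$, and define $F:\mathbb R^{qm}\to[0,1]^q$ by
$$F_i(x)=\frac1m\sum_{l=1}^m\sin^2x_{il}.$$
The rows of $\nabla F$ are orthogonal, with norms $m^{-1}(\sum_l\sin^22x_{il})^{1/2}$. For standard normal $\vartheta$ and $0<\lambda\le1$, the coordinates of $\vartheta/\lambda$ modulo $\pi$ have uniformly bounded densities. Hence, with $C_0=C_0(q,a)$,
$$\mathbb P\big(\operatorname{sv}((\nabla F)(\vartheta/\lambda))\le t\big)\le C_0t^a,\qquad H(F(\vartheta/\lambda))\ge-C_0. \tag{18}$$
For the entropy bound, each summand has density at most a constant times an arcsine density, and adding independent summands does not decrease entropy.

Now define $\lambda$ by $\lambda^a=\varepsilon\varrho^{-2qm-1}$. For small $\iota$ we have $\lambda^2=o(\varrho^7)$. Let $z_1,\dots,z_R$ be a grid of spacing $2\lambda^2$ in $[-2\varrho^7,-\varrho^7]^q$, so that
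$$R\asymp(\varrho^7/\lambda^2)^q=\varepsilon^{-2q/a+O(\iota)}.$$

Take $\theta=(\theta',\theta'',\theta''')\in\mathbb R^D\times\mathbb R^{qm}\times\mathbb R^{qm}$. Attach to cell $i$ the cylinder $\text{cell}_i\times\{|\theta''|\le\varrho^2\}$, and choose two smooth cutoffs with values in $[0,1]$.

- The function $f_i$ is a rescaled fixed cutoff in the cell times a fixed cutoff in $\theta''/\varrho^2$. It is supported in the cylinder and equals one on the concentric cylinder of half the size.
- The function $\tilde f_i$ is supported in this smaller cylinder and equals one there outside a boundary layer of relative width $\varrho$. Its derivatives of order $l\le2$ are $O(\varrho^{-3l})$.

Mark a set $\mathcal M$ of exactly $\lfloor\lambda^aT\rfloor$ cells, and give each a label $l(i)\in\{1,\dots,R\}$. Define
$$g(\theta)=\Big(1-\sum_{i\in\mathcal M}f_i\Big)F(\theta'')+\sum_{i\in\mathcal M}\tilde f_i\,z_{l(i)}+\lambda^2F(\theta'''/\lambda). \tag{19}$$

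*Assumption (A1).* On the cylinders, $F(\theta'')=O(\varrho^4)$ and $\nabla F(\theta'')=O(\varrho^2)$. The product of $F$ with the cutoff in $\theta''/\varrho^2$ is therefore bounded in $C^2$ by a constant depending only on $q$ and $m$. Terms that differentiate the cell cutoff are $o(1)$. The second sum in (19) is $O(\varrho)$ in $C^2$, and the last term is bounded in $C^2$. Thus (A1) holds with $L=L(q,a)$ for small $\varepsilon$.

*Assumption (A2).* Outside the marked cylinders, $\operatorname{sv}(J)\ge\operatorname{sv}(\nabla F(\theta''))$. Everywhere, $\operatorname{sv}(J)\ge\lambda\operatorname{sv}((\nabla F)(\theta'''/\lambda))$. The marked cylinders have probability at most $\lambda^a$ and do not involve $\theta'''$. By (18),
$$\mathbb P(\operatorname{sv}(J)\le t)\le C_0t^a+\lambda^aC_0(t/\lambda)^a=2C_0t^a.$$
So (A2) holds for every $N_e$.

*Entropy.* Let $E$ be $0$, $1$ or $2$ according as $\sum_{\mathcal M}\tilde f_i$ is zero, one, or strictly between. Let $\mu_l=\mathbb P(E=l)$. These probabilities, and the law of $g$ given $E=0$, do not depend on the marks or labels. Moreover,
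$$\mu_1\asymp\lambda^a\varrho^{2qm}=\varepsilon/\varrho,\qquad \mu_2=O(\varrho\mu_1)=O(\varepsilon).$$
With $\mathrm{Sh}$ denoting Shannon entropy,
$$H(g)=\sum_{l=0}^2\mu_lH(g\mid E=l)+\mathrm{Sh}(E)-\mathrm{Sh}(E\mid g).$$

Let $\hat P$ be the empirical distribution of the labels. Given $E=1$, the value of $g$ lies in one of the disjoint cubes $z_l+[0,\lambda^2]^q$. Hence
$$H(g\mid E=1)=\mathrm{Sh}(\hat P)+H(\lambda^2F(\theta'''/\lambda)).$$
These cubes lie in the open negative orthant, whereas $g\ge0$ componentwise when $E=0$. Fano's inequality therefore gives $\mathrm{Sh}(E\mid g)=O(\varepsilon\log(1/\varepsilon))$.

Each $H(g\mid E=l)$ lies between $2q\log\lambda-C_0$ and a constant, because $g$ is bounded and the last term of (19) is independent of the other terms and of $E$. Since $\varepsilon\log(1/\varepsilon)=o(\mu_1)$, we conclude that
$$H(g)=H_0+\mu_1\big(\mathrm{Sh}(\hat P)+o(1)\big), \tag{20}$$
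uniformly over the family, with $H_0$ independent of the marks and labels.

As $\sigma\to0$, we have $H(g+\sigma z)\to H(g)$. Indeed, adding independent noise does not decrease entropy, and entropy is upper semicontinuous under weak convergence with convergent second moments. The family (19) is finite, so we can choose one $N_e$ for which all these differences are at most $\varepsilon$. By (1) and (20), an estimate of $I$ within $\varepsilon$ then determines $\mathrm{Sh}(\hat P)$ within $o(1)$.

### C.4 The exponents $2r/a$ and $1+2q/a$

Fix $\mathcal M$. Compare a constant labeling with the labeling in which half of the marked cells, up to rounding, use a neighboring grid point instead. By (20), the two EIGs differ by $\mu_1(\log2+o(1))>2\varepsilon$. The models are at distance $O(\lambda^2\varrho^{-3})$ in $C^1$. Thus (16) gives
$$W\ge c\,\varepsilon^{-2r/a+O(\iota)}.$$

For the last exponent we use [21, Theorem 1]: there is an absolute $c>0$ such that, for large $R$, every estimator of $\mathrm{Sh}(P)$ from at most $R/\log R$ independent samples has mean squared error at least $c$ for some distribution $P$ on $R$ points.

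Use the exact solver. Choose $\mathcal M$ uniformly at random, and draw the labels independently from an unknown $P$. Since $|\mathcal M|\ge R^2$, the expected total variation distance between $\hat P$ and $P$ is at most $R^{-1/2}$. Hence $\mathrm{Sh}(\hat P)-\mathrm{Sh}(P)\to0$ in probability, uniformly in $P$.

We may assume $20W\le T/2$, since otherwise the desired bound follows from the choice of $T$. Simulate the algorithm for at most $20W$ calls, drawing a sample from $P$ only when a marked cell is first visited. Each newly visited cell is marked with conditional probability at most $2\lambda^a$. With probability at least $0.95$, therefore, at most $n_0=\lceil800W\lambda^a\rceil$ samples are needed.

Stopping when these samples run out, we obtain an estimate of $\mathrm{Sh}(P)$ with error $o(1)$ with probability at least $3/4$. The median of $O(\log R)$ independent copies, clipped to $[0,\log R]$, has mean squared error $o(1)$ uniformly in $P$. The quoted theorem forces $n_0\ge cR/\log^2R$, and so
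$$W\ge c\,\lambda^{-a}R/\log^2R\ge c\,\varepsilon^{-1-2q/a+O(\iota)}.$$

Choosing $\iota$ small in terms of $\nu$ in the four bounds proves Theorem 2. ∎

## Appendix D. Laplace-based importance sampling on a curved posterior

*Proof of Proposition 4.* By sufficiency, we may write likelihood ratios in terms of the sample mean $Y=\theta_1+\sin\theta_2+\sigma z$. Fix $b>0$.

The proposal has variance at most $1/N_e$ in the direction of $J(\hat\theta)$. So with probability at least $1-2NMe^{-b^2N_e/2}$, every inner sample lies in the strip of half-width $b$ through its own center $\hat\theta$, orthogonal to $J(\hat\theta)$.

Define
$$\omega(b,\sigma)=\sup_{|u|=1,\ t\in\mathbb R}\mathbb P\big(|u_1(\sin\theta_2+\sigma z)+u_2\theta_2-t|\le b\big).$$
Then $\omega\to0$ as $(b,\sigma)\to0$. Otherwise, tightness and compactness would give a unit vector $u$ for which $u_1\sin\theta_2+u_2\theta_2$ has an atom. This is impossible for a nonconstant analytic function of $\theta_2$.

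For any strip $\mathcal S$ of half-width $b$, the substitution $\theta_1=y-\sin\theta_2-\sigma z$ gives
$$\int_{\mathcal S}p(y\mid\theta)\,\pi(\theta)\,d\theta\le\min\{p(y),\omega\},$$
where $\pi$ is the prior density. Let $\tilde p_n$ be the $n$-th inner average, with the weights of samples outside the strip set to zero. Then
$$\mathbb E\big[\tilde p_n/p(Y_n)\big]\le\bar\omega:=\int\min\{p(y),\omega\}\,dy .$$
The laws of $Y$ are tight for $\sigma\le1$, so $\bar\omega\to0$ as $(b,\sigma)\to0$. By the inequalities of Jensen and Markov, with probability at least $0.9$,
$$\frac1N\sum_n\log\frac{p(Y_n)}{\tilde p_n}\ge-\log(10\bar\omega).$$

The average $N^{-1}\sum_n\log\big(p(Y_n\mid\theta_n)/p(Y_n)\big)$ over the outer samples has mean $I$. Its variance is at most an absolute constant $C_1$, because $\log p(Y\mid\theta)=-z^2/2+\text{const}$ and $|\log p(y)|\le C(1+y^2)$ uniformly in $\sigma\le1$. This average is therefore at least $I-\sqrt{10C_1}$ with probability at least $0.9$.

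When all inner samples lie in their strips, the DLMCIS estimate is the sum of these two averages. Fix $b$ so small that $-\log(10\bar\omega)\ge1+\sqrt{10C_1}$ for all large $N_e$, and take $c=b^2/4$. The three exceptional events then have total probability at most $0.2+2e^{-cN_e}$, which is below $1/2$ for large $N_e$. ∎
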